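\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cN}{\mathcal N}

\title{Liberating the whole spectrum: Total variation universality for sample covariance matrices with independent principal components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ observations of a real $p$-dimensional population whose standardized principal components are i.i.d., with a symmetric, sufficiently smooth density and all moments finite. We prove that the joint law of all sample eigenvalues is within $Cn^{-1/400}$ in total variation of its law in a radial model. In that model, the vector of the $n$ scores of each component keeps its length and receives an independent uniform direction. The constant $C$ depends only on the density. There is no condition on $p$ or on the population eigenvalues, and the kurtosis is arbitrary. We also prove that two such densities give asymptotically the same spectrum, uniformly in the dimension and the population eigenvalues, if and only if their fourth and sixth moments agree. As an application, the size and power of every eigenvalue-based test are approximated without choosing a limiting framework.

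\medskip
\noindent\emph{MSC:} Primary 60B20; secondary 62H15.

\noindent\emph{Keywords:} sample covariance matrix; ultra-high dimension; unbounded spectrum; total variation; six moment theorem.
\end{abstract}

\section{Introduction and motivation}

Many multivariate procedures are functions of the eigenvalues of a sample covariance matrix. Their distributions are approximated under a limiting framework, which prescribes how the dimension $p$, the sample size $n$ and the population covariance $\Sigma$ grow together. A single data set does not tell us which framework to use. It is therefore desirable to have one approximation that is valid in all of them.

Let $X=\Gamma Y$, where the $p\times n$ matrix $Y$ has i.i.d.\ standardized entries and $\Gamma\Gamma^T=\Sigma$. When $p/n$ has a positive limit and $\|\Sigma\|$ is bounded, the Mar\v{c}enko--Pastur law \cite{MP} and the central limit theorem (CLT) of Bai and Silverstein \cite{BS04} describe linear spectral statistics. Extreme ratios $p/n$ are studied in \cite{BY,CP,QLY,DW}. Yin \cite{Yin} proposed to treat all ratios, and unbounded $\|\Sigma\|$, by a single normalization. Two restrictions remain in that work.
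\begin{itemize}
\item The statistics are sums $\sum_i f(\lambda_i)$ with $f$ analytic. Individual eigenvalues and their gaps are not covered.
\item A positive fraction of the population eigenvalues must be comparable to $\|\Sigma\|$. This excludes power law and exponential decay.
\end{itemize}

Finer statistics are the subject of universality theory. The four moment theorem of Tao and Vu \cite{TV} and the results of \cite{ESYY,PY} concern $\Sigma=I$. Edge universality for general $\Sigma$ is proved in \cite{BPZ,KY}, and recent local laws and edge results allow dependent coordinates \cite{FMPW,MFM}. These limit theorems describe finitely many eigenvalues at a time, for a bounded and regular population spectrum. Total variation approximations of a whole Wishart matrix by a Gaussian matrix are known when one dimension greatly exceeds the cube of the other \cite{BDER,JL,BG}.

We remove both restrictions for populations with independent principal components, at the price of assuming a symmetric smooth entry density with all moments finite. Such populations are a standard model when the spectrum is arbitrary; see, for example, \cite{BLLT}. We show that the entry distribution affects the spectrum only through the lengths of the rows of $Y$. This holds in total variation, uniformly in $p$ and in the population eigenvalues. We know of no earlier approximation of the whole spectrum with this uniformity.

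The proof replaces the rows one at a time, starting with those of smallest variance. A row with a uniform direction acts on the spectrum as a Markov kernel and can be discarded. The next row is then among the smallest that remain, so the whole remaining matrix contains isotropic Gaussian noise at the scale of that row. We control the smoothed law by allowing the row to be complex and counting nonreal singular values with Jensen's formula. No limiting spectral distribution enters the argument.

Three ingredients are borrowed. They are Lindeberg's method \cite{Cha,TV}, the reverse heat flow \cite{ESYY}, and the counting of zeros of perturbation determinants, familiar from non-selfadjoint spectral theory \cite{DHK}.

Section 2 states the results and Section 3 applies them to testing. Section 4 contains the proofs, Section 5 the auxiliary lemmas and Section 6 a discussion. Two reductions and the eigenvector estimates are proved in the Appendix.

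\section{Main results}

We work under the following assumptions.
\begin{itemize}
\item[(a)] Assumption on variables: the entries of $Y$ are i.i.d.\ real variables whose law $\mu$ is symmetric, has variance one, and has all moments finite.
\item[(b)] Assumption on smoothness: $\mu$ has a positive $C^\infty$ density $\varphi$, and $\varphi^{(k)}/\varphi\in L^q(\mu)$ for all $k\ge1$ and $q<\infty$.
\item[(c)] Independent principal components: $X=U\diag(\sigma_1,\dots,\sigma_p)^{1/2}Y$, where $U$ is orthogonal and $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_p)\in(0,\infty)^p$.
\end{itemize}
After standardization, (a) and (b) hold for the logistic law and for symmetric finite Gaussian mixtures. They also hold for any bounded symmetric variable plus independent Gaussian noise. Every positive definite $\Sigma$ arises in (c).

Let $y_1,\dots,y_p\in\R^n$ be the rows of $Y$. For a matrix $Z$ with $n$ columns, let $\lambda(Z)$ be the ordered vector of eigenvalues of $Z^TZ$. The nonzero eigenvalues of the sample covariance matrix $XX^T/n$ are the nonzero coordinates of $\lambda(X)/n$.

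\subsection{A radial law for the whole spectrum}

Let $\theta_1,\dots,\theta_p$ be independent uniform unit vectors in $\R^n$, independent of $Y$. Denote by $P_\mu^{\boldsymbol\sigma}$ and $Q_\mu^{\boldsymbol\sigma}$ the laws of the ordered eigenvalues of
\[
X^TX=\sum_{i=1}^p\sigma_i\,y_iy_i^T
\qquad\text{and}\qquad
\sum_{i=1}^p\sigma_i\,|y_i|^2\,\theta_i\theta_i^T ,
\]
respectively. We call the second matrix the radial model.

\begin{thm}\label{thm:radial}
Assume (a)--(c). There is a constant $C$, depending only on $\mu$, such that for all $n$,
\[
\sup_{p\ge1}\ \sup_{\boldsymbol\sigma\in(0,\infty)^p}\dtv\big(P_\mu^{\boldsymbol\sigma},Q_\mu^{\boldsymbol\sigma}\big)\le Cn^{-1/400}.
\]
\end{thm}

The dimension may be fixed, comparable to $n$, or arbitrarily large. The population may have any number of spikes of any size, and any rate of spectral decay. The exponent has not been optimized.

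\begin{remark}
Some smoothness is necessary. If $\mu$ is discrete and $p,n\ge2$, the two laws are mutually singular.
\end{remark}

\subsection{A six moment theorem}

The next result identifies exactly which features of $\mu$ the spectrum can detect.

\begin{thm}\label{thm:six}
Assume (c), and let $\mu$ and $\mu'$ satisfy (a) and (b). Put
\[
D_n=\sup_{p\ge1}\ \sup_{\boldsymbol\sigma\in(0,\infty)^p}\dtv\big(P_\mu^{\boldsymbol\sigma},P_{\mu'}^{\boldsymbol\sigma}\big).
\]
If $\mu$ and $\mu'$ have the same fourth and sixth moments, then $D_n\le C(\mu,\mu')\,n^{-1/400}$. Otherwise $\liminf_n D_n>0$.
\end{thm}

The classical CLT depends on $\mu$ only through its fourth moment. Theorem \ref{thm:six} shows that the whole spectrum of an unrestricted population depends on exactly one more even moment.

\section{Statistical application: Tests based on eigenvalues}

\subsection{Size and power of an arbitrary test}

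The following is immediate from Theorems \ref{thm:radial} and \ref{thm:six}.

\begin{cor}
Assume (a)--(c). For every test based on the sample eigenvalues, the rejection probability differs by at most $Cn^{-1/400}$ from its value in the radial model. This is uniform over the test, $p$ and $\boldsymbol\sigma$. If $\E y_{11}^4=3$ and $\E y_{11}^6=15$, the radial model may be replaced by Gaussian data with the same covariance.
\end{cor}

The corollary covers the null hypothesis and all alternatives satisfying (c). It applies equally to the Frobenius norm test, the largest root test and tests based on eigenvalue ratios.

\subsection{Likelihood ratio test}

For $p\le n$ and $\mathbf S=XX^T/n$, the likelihood ratio statistic for $\Sigma=I$ is $L^*=\tr\mathbf S-\log\det\mathbf S-p$. In the radial model, the squared distance of $\theta_i$ from the span of $\theta_1,\dots,\theta_{i-1}$ is
\begin{equation}\label{beta}
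\beta_i\sim{\rm Beta}\Big(\frac{n-i+1}2,\frac{i-1}2\Big),\qquad \beta_1=1,
\end{equation}
and these variables are independent. Under (a)--(c), the law of $L^*$ is therefore within $Cn^{-1/400}$ in total variation of the law of
\[
\sum_{i=1}^p\Big(\frac{\sigma_i|y_i|^2}{n}-\log\frac{\sigma_i|y_i|^2}{n}-1-\log\beta_i\Big).
\]
This sum of independent variables serves for all $\boldsymbol\sigma$ and all $1\le p\le n$, including $p=n$.

\section{Proof of main theorems}

Both theorems rest on the following statement.

\begin{prop}\label{prop:main}
If $\mu,\mu'$ satisfy (a) and (b) and have the same fourth and sixth moments, then $\dtv(P_\mu^{\boldsymbol\sigma},Q_{\mu'}^{\boldsymbol\sigma})\le C(\mu,\mu')\,n^{-1/400}$ for all $p$ and $\boldsymbol\sigma$.
\end{prop}

Throughout, $\epsilon>0$ is a small absolute constant and $n$ is large. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le C'n^{C\epsilon}b$, where $C$ is absolute and $C'$ depends only on $\mu,\mu',\epsilon$. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Transposes never involve complex conjugation.

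\subsection{Proof of Proposition \ref{prop:main} and Theorem \ref{thm:radial}}

Theorem \ref{thm:radial} is the case $\mu'=\mu$. The proof has three steps.
\begin{description}
\item[Step 1:] We reduce to polynomial $p$ and to entries with a small Gaussian component.
\item[Step 2:] We show that replacing one row costs $\tilde O(1/n)$, and we obtain three refinements of this bound.
\item[Step 3:] We order the rows and sum the errors.
\end{description}

\subsubsection{Step 1: Reductions}

\begin{lemma}\label{lem:reduce}
It suffices to prove Proposition \ref{prop:main} when $p\le n^{D_0}$, for an absolute constant $D_0$, and
\[
\mu=\nu*N(0,\rho),\qquad \mu'=\nu'*N(0,\rho),\qquad \rho=n^{-\epsilon}.
\]
Here $\nu,\nu'$ are symmetric laws of variance $1-\rho$. Their moments agree up to order six, and each of their moments is bounded uniformly in $n$.
\end{lemma}

The proof is in Appendix A.

\subsubsection{Step 2: Replacing one row}

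Let $A$ be an $(N-1)\times n$ matrix with $N\le n^{D_0}$. Its entries are independent, centered, and identically distributed along each row. Each entry contains an independent $N(0,1)$ summand, and its standardized moments are bounded. The variances of the rows are otherwise arbitrary.

Let $K=A^TA$ have eigenvalues $t_1^2\ge\dots\ge t_n^2$, where $t_c\ge0$, and orthonormal eigenvectors $v_c$. For $\zeta=E+i\eta\in\C^+$ put
\[
G=\zeta(K-\zeta^2)^{-1},\qquad G^\circ=G-\frac{\tr G}{n}I,\qquad
S=\frac12\sum_{c,\pm}\frac1{|{\pm t_c}-\zeta|^2}.
\]
Then $\Im\tr G=\eta S$ and $\|G\|_\HS^2\le S$. The quantity $\cN=\eta^2S$ increases to $n$ as $\eta\to\infty$. Let $V=(v_c(j)^2)_{j,c}$. Let $V^\circ$ be the matrix $(v_c(j)^2-1/n)_{j,c}$, restricted to the columns with $t_c\le N^2$.

\begin{lemma}\label{lem:vectors}
With overwhelming probability, the nonzero $t_c$ are distinct and the following hold for all $\zeta\in\C^+$:
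\begin{align}
\max_{j,l}|G^\circ_{jl}|&\lesssim\sqrt S/n; \label{que}\\
t_n&\ge c(N-n)/\sqrt N&&\text{if }N-n\ge n^{0.8};\label{smin}\\
|\tr G|\lesssim\sqrt n+\sqrt S,\quad \|V\|_\HS&\lesssim1&&\text{if }N\ge2n.\label{wegner}
\end{align}
Moreover, $\E\|V^\circ\|\lesssim n^{-1/32}$ if $N\ge2n$.
\end{lemma}

The proof is in Appendix B. We call $A$ \emph{regular} on the event of the lemma, and for now we fix a regular $A$.

Let $y,y'\in\R^n$ be independent, each with i.i.d.\ symmetric coordinates of the kind described above. Assume that their moments agree up to order six, and that their common variance satisfies $1\le\sigma\le8n^{\epsilon}$. Let $h$ be measurable with $|h|\le1$, and let $\Xi$ be a standard Gaussian matrix. Define
\[
Z(x)=\begin{pmatrix}A\\x^T\end{pmatrix},\qquad f(x)=\E\,h\big(\lambda(Z(x)+\Xi)\big).
\]
We must compare $\E f(y)$ with $\E f(|y'|\theta)$, where $\theta$ is a uniform unit vector.

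Put $d=\min(N,n)$. For $x\in\C^n$, let $s_1(x)^2,\dots,s_d(x)^2$ be the eigenvalues of the smaller of $Z(x)Z(x)^T$ and $Z(x)^TZ(x)$. For real $x$, we take $s(x)$ to be the decreasing vector of singular values. By Lemma \ref{lem:smooth}, $f$ is entire and $f(x)=\Phi(s(x))$. Set
\[
M_x(\zeta)=\zeta+x^TGx=\zeta\,\frac{\det(K+xx^T-\zeta^2)}{\det(K-\zeta^2)},\qquad x_0=\sqrt\sigma\sum_cv_c .
\]
Thus $M_{x_0}=\zeta+\sigma\tr G$ and $\Im M_{x_0}\ge\eta(1+S)$. Let $L=n^{C_0\epsilon}$, with $C_0$ a large absolute constant. Call $x\in\C^n$ \emph{flat} if
\[
|x|^2\le Ln\qquad\text{and}\qquad|M_x-M_{x_0}|\le L\sqrt S\quad\text{on }\C^+.
\]

For real $x$, call $s_a(x)$ \emph{isolated} if it is at most $n^{0.6}$ and fewer than $n^{0.1}$ of $s_1(x),\dots,s_d(x)$ lie within distance one of it. Let $\Pi_x$ project onto the left singular vectors of the isolated values. If $N-n<n^{0.8}$, we also include in $\Pi_x$ the $N-d$ remaining left null vectors. Then $\operatorname{rank}\Pi_x\le2n^{0.8}$.

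\begin{lemma}\label{lem:flat}
(i) If $x$ is flat, then $|f(x)|\le\exp(L^2\log n)$.

(ii) If $N\le n^{1.01}$ and $x,x_*$ are real and flat, then
\[
|f(x)-f(x_0)|\lesssim n^{-0.01}+\Pi_{x_*}(N,N)^{1/2}.
\]
\end{lemma}

\begin{proof}
For real $x$, let $u_1,\dots,u_N$ be left singular vectors of $Z(x)$, with $s_a=0$ for $a>d$. By Schur's formula, $-1/M_x$ is the Stieltjes transform of the probability measure
\[
\varrho_x=\frac12\sum_{a\le N}u_a(N)^2(\delta_{s_a}+\delta_{-s_a}).
\]
Write $s=s(x)$ and $s^0=s(x_0)$, and let $\mathsf P_\eta$ be the Poisson kernel. For flat $x$, the function
\[
\Delta=\frac{M_x}{M_{x_0}}=\prod_{a\le d}\frac{s_a^2-\zeta^2}{(s_a^0)^2-\zeta^2}
\]
satisfies
\begin{equation}\label{key}
|\Delta-1|^2\le\frac{L^2S}{|M_{x_0}|^2}\le\frac{L^2}{\eta}\,\Im\frac{-1}{M_{x_0}}
=\frac{\pi L^2}{\eta}\,\mathsf P_\eta*\varrho_{x_0}(E).
\end{equation}

(i) The function $\Delta-1$ is analytic on $\C^+$ and is $O(|\zeta|^{-2})$. Hence it integrates to zero on horizontal lines. Jensen's formula, the inequality $\log|1+w|\le\Re w+|w|^2/2$ and \eqref{key} give
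\[
2\pi\sum_a(|\Im s_a|-\eta)_+=\int\log|\Delta(E+i\eta)|\,dE\le\frac{\pi L^2}{2\eta}.
\]
If $b>0$ is the $k$th largest of the $|\Im s_a|$, the choice $\eta=b/2$ gives $b^2\le L^2/k$. Thus $|\Im s|^2\le L^2(1+\log n)$, and Lemma \ref{lem:smooth}(i) applies.

(ii) \emph{Displacements.} Let $J_a$ be the interval between $s_a^0$ and $s_a$. Both sequences interlace with $(t_c)$, so these intervals have disjoint interiors and lie in $[t_n,\infty)$. Put
\[
\xi=\sum_a\operatorname{sgn}(s_a-s_a^0)(1_{J_a}-1_{-J_a}).
\]
Then $\pi\,\mathsf P_\eta*\xi=\arg\Delta\in(-\pi,\pi)$, and $|\arg\Delta|\le\pi|\Delta-1|$. By \eqref{key},
\begin{equation}\label{shift}
|\mathsf P_\eta*\xi|^2\le\pi L^2\eta^{-1}\,\mathsf P_\eta*\varrho_{x_0}.
\end{equation}
Plancherel's theorem gives $\|\xi\|_{H^{-1}}^2\le C\int_0^1\eta\|\mathsf P_\eta*\xi\|_2^2\,d\eta\lesssim1$.

If $|J_a|\ge20\eta$, then $|\mathsf P_\eta*\xi|\ge1/2$ on the middle half of $J_a$. Let $\ell$ be the length of the $k$th longest $J_a$ contained in a set $\mathcal S$. Then \eqref{shift} yields
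\[
k\ell^2\le CL^2\int_{\mathcal S}\mathsf P_{\ell/20}*\varrho_{x_0}.
\]
With $\mathcal S=\R$ we obtain $|J_a|\le\eta_0:=CL$ and $\sum_a|J_a|^2\lesssim1$. The same bounds hold for $x_*$.

At height $\eta_0$ we have $|M_{x_*}-M_{x_0}|\le\frac12\Im M_{x_0}$, so $\mathsf P_{\eta_0}*\varrho_{x_0}\le C\,\mathsf P_{\eta_0}*\varrho_{x_*}$. Put $R=n^{0.02}$. Using $\mathsf P_{\eta_0}=\mathsf P_{\eta_0-\eta}*\mathsf P_\eta$ and the tail of the Poisson kernel, we conclude that
\begin{equation}\label{local}
\sum_{J_a\subset\mathcal S}|J_a|^2\lesssim\varrho_{x_*}(\mathcal S+[-R,R])+R^{-1}.
\end{equation}

\emph{Windows.} We have $f(x)-f(x_0)=\sum_a\phi_a(s_a-s_a^0)$, where $\phi_a$ is the average of $\partial_a\Phi$ on the segment from $s^0$ to $s$. For integers $q\ge0$ put
\[
\chi_q(E)=(1-|E/R-q|)_+,\qquad d_{qa}=\int_{s_a^0}^{s_a}\chi_q,\qquad I_q=\{a:|s_a^0-qR|\le4R\}.
\]
Then $f(x)-f(x_0)=\sum_q\sum_{a\in I_q}\phi_ad_{qa}$. By Lemma \ref{lem:smooth}(ii),
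\[
\sum_a\phi_a^2\le1,\qquad\sum_q\sum_{a,b\in I_q}(\phi_a-\phi_b)^2\le CR^2.
\]
Call $q$ dense if $|I_q|\ge n^{0.1}$, and let $\bar\phi_q$ be the mean of $\phi$ on $I_q$. Sums over dense $q$ satisfy
\[
\sum_q\bar\phi_q^2\le Cn^{-0.1},\qquad\sum_q\sum_{a\in I_q}(\phi_a-\bar\phi_q)^2\le CR^2n^{-0.1}.
\]
Also $\sum_{q,a}d_{qa}^2\lesssim1$ and $\sum_ad_{qa}=\int_0^\infty\chi_q\xi$. The $H^{-1}$ bound for $q\ge1$, together with $|\xi|\le1$ for $q=0$, gives $\sum_q(\sum_ad_{qa})^2\lesssim R^2$. By Cauchy--Schwarz, the dense windows contribute $\tilde O(Rn^{-0.05})=\tilde O(n^{-0.03})$.

Let $\mathcal S$ be the union of the sets $[qR-2R,qR+2R]\cap[t_n,\infty)$ over the remaining $q$. These windows contribute at most $(\sum_{J_a\subset\mathcal S}|J_a|^2)^{1/2}$. We bound the right side of \eqref{local}.

If $a\le d$ and one of $\pm s_a(x_*)$ lies in $\mathcal S+[-R,R]$, then $s_a(x_*)$ is isolated or exceeds $n^{0.6}$. The values above $n^{0.6}$ have $\varrho_{x_*}$-mass at most $|x_*|^2n^{-1.2}\lesssim n^{-0.2}$. The indices $a>d$ are included in $\Pi_{x_*}$ unless $N-n\ge n^{0.8}$. In that case $t_n>R$ by \eqref{smin}, so $0\notin\mathcal S+[-R,R]$. Hence \eqref{local} is $\lesssim\Pi_{x_*}(N,N)+n^{-0.02}$.
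\end{proof}

We now interpolate between $y$ and $|y'|\theta$. Let $g\sim N(0,\sigma I_n)$ be independent of $y,y'$. A \emph{hybrid} is a vector $x=\sqrt r\,w/|w|$ in one of the two families
\begin{align}
r&=|y|^2,& w&=\sqrt u\,y+\sqrt{1-u}\,g,&&0\le u\le1,\label{hyb1}\\
r&=\textstyle\sum_{j\le k}y_j^2+\sum_{j>k}y_j'^2,& w&=g,&&0\le k\le n.\label{hyb2}
\end{align}
In this step, subscripts on $y,y',w,g$ denote coordinates.

\begin{lemma}\label{lem:replace}
Every hybrid is flat w.o.p. Let $f$ be any entire function with $|f|\le C\exp(L^2\log n)$ on flat vectors, whose derivatives of order at most five on $\R^n$ are bounded by $C(1+|x|)^4$. For real flat $x$ put
\[
\omega(x)=\sup\{|f(x')-f(x)|:\ x'\text{ real and flat},\ |s(x')-s(x)|\le1\},
\]
and put $\omega(x)=0$ otherwise. Then the expectations of $f$ at any two hybrids differ by
$\tilde O(n^{-1}\sup\E\,\omega(x))$ plus a negligible term, the supremum being over hybrids.
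\end{lemma}

\begin{proof}
Fix a hybrid and an index $j$. By \eqref{que} and Lemma \ref{lem:forms}, the following hold w.o.p. All coordinates of $w,y,y'$ are $\tilde O(1)$. Both $r$ and $|w|^2$ equal $n\sigma+\tilde O(\sqrt n)$. Finally,
\begin{equation}\label{plane}
|a^TG^\circ b|\lesssim\sqrt S/n
\end{equation}
for all $\zeta$ and all unit vectors $a,b$ in the complex span of $w$ and $e_j$. We work on this event.

\emph{Complex perturbations.} For complex $|\alpha_1|,|\alpha_2|\le\sqrt n/2$ put
\[
w'=w+\alpha_2e_j,\qquad x'=\Big(\frac{r+\alpha_1}{w'^Tw'}\Big)^{1/2}w'.
\]
Then $x'^TGx'=(r+\alpha_1)\tr G/n+x'^TG^\circ x'$. Since $|\tr G|\le\sqrt{nS}$, the vector $x'$ is flat if $C_0$ is large enough.

\emph{Real perturbations.} Let $\alpha_1,\alpha_2$ be real. We claim that $s(x')$ is $\tilde O(n^{-1/2})$-Lipschitz in both variables. For $\alpha_1$ this is true of $x'$ itself. For $\alpha_2$, the derivative of $x'$ is a bounded multiple of a unit vector $e\perp x'$ in the span of $w$ and $e_j$.

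Let $u_a,v_a'$ be singular vectors of $Z(x')$ with $s_a>0$. Choose $\zeta=s_a+i\eta$ with $\eta\sqrt S=2L$. Then $|M_{x'}|\ge L\sqrt S$. The Sherman--Morrison formula and \eqref{plane} give
\[
(e^Tv_a')^2\le2\eta\,\Im\Big(e^TGe-\frac{(e^TG^\circ x')^2}{M_{x'}}\Big)\lesssim\frac1n .
\]
The derivative of $s_a$ in direction $e$ is $u_a(N)\,e^Tv_a'$ almost everywhere along the path. Since $\sum_au_a(N)^2\le1$, the claim follows.

Consequently $|f(x')-f(x)|\le\omega(x)$ for real $|\alpha_1|,|\alpha_2|\le n^{1/2-C\epsilon}$. Put $\tilde f(r,w)=f(\sqrt r\,w/|w|)$. By Lemma \ref{lem:markov}, on this square all derivatives of $\tilde f$ in $(r,w_j)$ of order four or five are $\tilde O(n^{-2}\omega(x))$, up to a negligible term.

The complement of our event contributes negligibly to the expansions below. Indeed, the derivatives there are bounded by polynomials in $r$, in the reciprocal of $r$ with its $j$th term removed, and in $|w-w_je_j|^{-1}$. These have polynomially bounded moments.

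\emph{Comparison.} Write $\Omega=n^{-2}\sup\E\,\omega(x)$ and omit negligible terms. In family \eqref{hyb2}, the variables $y_j^2$ and $y_j'^2$ share three moments. By Taylor's formula, each of the $n$ exchanges costs $\tilde O(\Omega)$.

In family \eqref{hyb1}, write $\partial_j=\partial/\partial w_j$ and let $\psi$ be $\partial_j\tilde f$ or $\partial_j\partial_r\tilde f$. Expand $\psi$ to second order about $y_j=0$. By the symmetry of $y_j$, with $\varkappa=\operatorname{Var}(y_j^2)$,
\[
\E\,y_j\psi=\sqrt u\,\big(\sigma\E\,\partial_j\psi+\varkappa\E\,\partial_r\partial_j\psi\big)+\tilde O(\Omega).
\]
Gaussian integration by parts gives $\E\,g_j\psi=\sqrt{1-u}\,\sigma\E\,\partial_j\psi$. The first choice of $\psi$ therefore yields
\[
\frac{d}{du}\E\tilde f=\frac\varkappa2\sum_j\E\,\partial_r\partial_j^2\tilde f+\tilde O(u^{-1/2}n\Omega).
\]
Since $\tilde f$ is homogeneous of degree zero in $w$, we have $\sum_jw_j\partial_j\partial_r\tilde f=0$. The second choice of $\psi$ then gives $\sum_j\E\,\partial_r\partial_j^2\tilde f=\tilde O(n\Omega)$. Integrating in $u$ completes the proof.
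\end{proof}

When the rows greatly outnumber the columns, a single row has a smaller effect.

\begin{lemma}\label{lem:long}
If $N>n^{1+1/150}$, then
\[
|\E f(y)-\E f(|y'|\theta)|\lesssim N^{-1}\big(\|V^\circ\|+n^{-1/2}+\sqrt{n/N}\big).
\]
\end{lemma}

\begin{proof}
Let $x$ be flat and let $\tau\in\C$ satisfy $|\tau|\le n^{-C\epsilon}\sqrt{N/n}$, with $C$ large. By \eqref{smin}, $t_n^2\ge cN$, while $|\tau||x|^2=o(N)$. So every $s_a=s_a(\sqrt\tau x)$ has modulus at least $c\sqrt N$.

If $\zeta=\pm s_a\in\C^+$, then \eqref{wegner} gives
\[
|\zeta|=|\tau x^TGx|\lesssim|\tau|(\sqrt n+\sqrt S).
\]
This forces $S\ge n$ and $S^{-1/2}\lesssim|\tau|/\sqrt N$. Moreover $\eta S\le|\tr G|\lesssim\sqrt S$, so $\eta\lesssim|\tau|/\sqrt N$. It follows that $|\Im s|\le1$ and $|f(\sqrt\tau x)|\le2$.

The function $f$ is even. Write $f=\sum_kf_k$, with $f_k$ homogeneous of degree $2k$. Cauchy's estimate in $\tau$ gives $|f-f_0-f_1-f_2|\lesssim(n/N)^{3/2}$ on flat vectors. By Lemma \ref{lem:replace}, this remainder contributes $\tilde O(N^{-1}\sqrt{n/N})$. The terms $f_0$ and $f_1$ have equal expectations under the two laws.

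The term $f_2$ is invariant under sign changes of the coordinates $v_c^Tx$. Hence
\[
f_2(x)=\sum_{c,c'}\mathsf A_{cc'}(v_c^Tx)^2(v_{c'}^Tx)^2
\]
for a symmetric matrix $\mathsf A$. To bound $\mathsf A$, write the function $F$ of Lemma \ref{lem:smooth} as $F(Z)=\hat F(Z^TZ)$, so that $f_2(x)=\frac12\nabla^2\hat F(K)[xx^T,xx^T]$. At $Z=Z(0)$ we have $\|\nabla\hat F\|_\HS\le1/t_n$. For $H=Z^TB+B^TZ$ we also have
\[
\nabla^2\hat F[H,H]=\nabla^2F[B,B]-2\tr(\nabla\hat F\,B^TB).
\]
Taking $B=\frac12ZK^{-1}H$ gives $\|\mathsf A\|_\HS\le C(t_n^{-2}+\sqrt n\,t_n^{-3})\le C/N$. Taking $B=Zv_cv_{c'}^T/t_c^2$ and polarizing gives $|\mathsf A_{cc'}|\le C/(t_ct_n)$. So the entries with $\max(t_c,t_{c'})>N^2$ have total Hilbert--Schmidt norm at most $CN^{-3/2}$.

Let $\kappa_4$ be the fourth cumulant of $y_1$. A direct computation gives
\[
\E f_2(y)-\E f_2(|y'|\theta)=\kappa_4\Big\langle\mathsf A,\ V^TV-\frac{\mathbf 1\mathbf 1^T+2I}{n+2}\Big\rangle.
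\]
Since $V$ is doubly stochastic, the second matrix differs from $(V-\mathbf 1\mathbf 1^T/n)^T(V-\mathbf 1\mathbf 1^T/n)$ by $O(n^{-1/2})$ in Hilbert--Schmidt norm. Finally, $\|V^{\circ T}V^\circ\|_\HS\le\|V^\circ\|\,\|V\|_\HS\lesssim\|V^\circ\|$.
\end{proof}

\subsubsection{Step 3: Summation over the rows}

Take $U=I$ in (c), which does not change the spectrum. Divide the rows into the nonempty levels
\[
\{i:2^{-k_l}\le\sigma_i<2^{1-k_l}\},\qquad k_1<\dots<k_m.
\]
Put $\tau_l^2=\rho\,2^{-k_l-1}$, $\tau_{m+1}=0$ and $\delta_l^2=\tau_l^2-\tau_{l+1}^2\in[\tau_l^2/2,\tau_l^2]$.

Let $Y_l$ have one row for each $i$ in level $l$. The entries of that row are i.i.d.\ copies of $\sqrt{\sigma_i}$ times a $\nu$-variable, plus an independent $N(0,\rho\sigma_i-\tau_l^2)$ variable. Define $\tilde Y_l$ in the same way from $\nu'$, and then give each of its rows an independent uniform direction. Starting from the empty matrix $X_0$, set
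\[
X_l=\begin{pmatrix}X_{l-1}\\Y_l\end{pmatrix}+\delta_l\Xi_l,
\]
with independent standard Gaussian matrices $\Xi_l$. Then $\lambda(X_m)$ has law $P_\mu^{\boldsymbol\sigma}$. Using $\tilde Y_l$ at every level gives $Q_{\mu'}^{\boldsymbol\sigma}$.

Appending rotation invariant rows and adding isotropic Gaussian noise both act on spectra as Markov kernels. Given a spectral function $h_m$ with $|h_m|\le1$, we can therefore define spectral functions
\[
h_{l-1}(Z)=\E\,h_l\Big(\begin{pmatrix}Z\\ \tilde Y_l\end{pmatrix}+\delta_l\Xi_l\Big).
\]
The difference to be bounded is $\sum_l\E[h_l(X_l)-h_{l-1}(X_{l-1})]$.

Order the rows of level $l$ uniformly at random. Let $X_{l,k}$ be defined like $X_l$, with the first $k$ new rows taken from $Y_l$ and the others from $\tilde Y_l$. The difference is then the sum of
\[
e_{l,k}=\E\,h_l(X_{l,k})-\E\,h_l(X_{l,k-1}).
\]
Let $N$ be $k$ plus the number of rows of $X_{l-1}$. Each $N\in\{1,\dots,p\}$ occurs once.

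Condition on the order and divide by $\delta_l$. The rows after the $N$th, including their noise, are rotation invariant. Integrating them out replaces $h_l$ by a spectral function $h$ of the first $N$ rows, with $|h|\le1$. We are now in the setting of Step 2, and irregular $A$ contributes negligibly. Lemmas \ref{lem:flat}(i) and \ref{lem:replace} give
\begin{equation}\label{crude}
|e_{l,k}|\lesssim n^{-1}.
\end{equation}
This holds for every bounded test function, even one that also depends on $X_{l-1}$. Put $\gamma=1/150$. We improve \eqref{crude} in three cases.

\paragraph{Case 1: $N>n^{1+\gamma}$.}
By Lemmas \ref{lem:vectors} and \ref{lem:long}, these terms sum to
\begin{equation}\label{case1}
\tilde O\Big(\sum_{n^{1+\gamma}<N\le p}N^{-1}\big(n^{-1/32}+\sqrt{n/N}\big)\Big)=\tilde O(n^{-\gamma/2}).
\end{equation}

\paragraph{Case 2: $N\le n^{1+\gamma}$ and $k>n^{0.9}$.}
Apply Lemma \ref{lem:flat}(ii) with $x_*=y$. Because the order is random, the last $k$ rows of $Z(y)$ are exchangeable. Hence $\E\,\Pi_y(N,N)\le2n^{0.8}/k\le2n^{-0.1}$. Lemma \ref{lem:replace} gives $|e_{l,k}|\lesssim n^{-1.01}$. These terms sum to $\tilde O(n^{\gamma-0.01})$.

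\paragraph{Case 3: $N\le n^{1+\gamma}$ and $k\le n^{0.9}$.}
Put $c_l=h_{l-1}(X_{l-1})$ and
\[
\mathsf v_l=\E\big(h_l(X_{l,0})-c_l\big)^2=\E\,h_l^2(X_{l,0})-\E\,h_{l-1}^2(X_{l-1}).
\]
Apply \eqref{crude} and \eqref{case1} to the functions $h_l^2$ and telescope. This gives $\sum_l\mathsf v_l\lesssim n^\gamma$.

Let $\bar f$ be defined like $f$, with $(h-c_l)^2$ in place of $h$. By Lemma \ref{lem:smooth}(iii), $\omega(x)^2\le C\bar f(x)$. By Lemma \ref{lem:replace}, the expectation of $\bar f$ at any hybrid is within $\tilde O(1/n)$ of its expectation at $y$. Jensen's inequality and $k$ applications of \eqref{crude} give
\[
\E\bar f(y)\le\E\big(h_l(X_{l,k})-c_l\big)^2\le\mathsf v_l+\tilde O(n^{-0.1}).
\]
Hence $|e_{l,k}|\lesssim n^{-1}(\mathsf v_l+n^{-0.1})^{1/2}$. There are at most $n^{1+\gamma}$ such terms, and at most $n^{0.9}$ in each level. By Cauchy--Schwarz they sum to $\tilde O(n^{\gamma-0.05})$.

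\paragraph{Completing the proof.}
The three cases together give $\tilde O(n^{-1/300})$. Choosing $\epsilon$ small proves Proposition \ref{prop:main}. \qed

\subsection{Proof of Theorem \ref{thm:six}}

If the moments agree, Proposition \ref{prop:main} places both $P_\mu^{\boldsymbol\sigma}$ and $P_{\mu'}^{\boldsymbol\sigma}$ within $Cn^{-1/400}$ of $Q_{\mu'}^{\boldsymbol\sigma}$.

If the fourth moments differ, take $p=1$. Then $(|y_1|^2-n)/\sqrt n$ has different Gaussian limits under the two laws.

Suppose the fourth moments agree and the sixth differ by $b\ne0$. By Theorem \ref{thm:radial}, it suffices to separate the two radial models. Take $p=\lfloor n/2\rfloor$ and $\sigma_i=\delta^i$. As $\delta\downarrow0$ with $n$ fixed, $\lambda_i/\sigma_i$ tends to the squared distance of the $i$th unweighted row from the span of its predecessors. These limits are the independent variables $q_i=|y_i|^2\beta_i$, with $\beta_i$ as in \eqref{beta}.

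The first two moments of $q_i$ agree under the two laws. The third moments differ by $nb\,\E\beta_i^3$, where $\E\beta_i^3\ge1/8$. Also $\E(q_i-\E q_i)^6\le Cn^3$. So the statistic $n^{-2}\sum_i(q_i-\E q_i)^3$ has bounded variance under both laws, and its means differ by at least $|b|p/(8n)$. The total variation distance between the two laws of $(q_i)$ is therefore bounded below. By lower semicontinuity, the same holds for the spectra when $\delta=\delta(n)$ is small enough. \qed

\section{Auxiliary lemmas}

\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
Let $|h|\le1$. For $N\times n$ matrices put $F(Z)=\E\,h(\lambda(Z+\Xi))$, and let $\Phi(s)=F(\diag s)$. Then $F$ is entire, and $F(Z)=\Phi(s)$ whenever $s_1^2,\dots,s_d^2$ are the eigenvalues of the smaller Gram matrix of the complex matrix $Z$. Moreover:
\begin{itemize}
\item[(i)] $|\Phi(s)|\le\exp(|\Im s|^2/2)$.
\item[(ii)] At real points, $\|\nabla^kF\|_\HS^2\le k!$ and $\sum_{s_a\ne s_b}(\partial_a\Phi-\partial_b\Phi)^2/(s_a-s_b)^2\le4$.
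\item[(iii)] For real $s,s',c$, we have $|\Phi(s')-c|^2\le e^{|s-s'|^2}\,\E\big(h(\lambda(\diag s+\Xi))-c\big)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For real $Z$,
\[
F(Z+B)=\E\,h(\lambda(Z+\Xi))\exp\big(\tr B^T\Xi-\tfrac12\tr B^TB\big).
\]
This gives analyticity and (i). It gives (iii) by Cauchy--Schwarz, and the first part of (ii) by Bessel's inequality for Hermite polynomials. The quotient in (ii) is the second derivative of $F$ in the unit direction $(e_ae_b^T+e_be_a^T)/\sqrt2$.

The function $\Phi$ is symmetric and even in each variable. It is therefore an entire function of the elementary symmetric polynomials in the $s_a^2$. The identity $F(Z)=\Phi(s)$ holds for real $Z$ by orthogonal invariance, and extends by analyticity.
\end{proof}

\begin{lemma}[Quadratic forms along a rational curve]\label{lem:forms}
Let $z$ have at most $n^C$ independent standardized coordinates with bounded moments. Let the matrix $B(\zeta)$ and the vector $b(\zeta)$ be deterministic rational functions of degree at most $n^C$. Then w.o.p., for all $\zeta$,
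\[
|z^TBz-\tr B|\le n^\epsilon\|B\|_\HS,\qquad|b^Tz|\le n^\epsilon|b|.
\]
If $(z_k,z_k')$, $k\le\lceil n^\epsilon\rceil$, are pairs of independent copies of $z$, then w.o.p., for all $\zeta$,
\[
\tfrac14\|B\|_\HS\le\max_k|z_k^TBz_k'|\le n^\epsilon\|B\|_\HS.
\]
\end{lemma}

\begin{proof}
Fix $\zeta$. The upper bounds follow from $\E|z^TBz-\tr B|^q\le C_q\|B\|_\HS^q$ \cite[Lemma B.26]{BS10} and Rosenthal's inequality. By the Paley--Zygmund inequality, each pair has $|z_k^TBz_k'|\ge\|B\|_\HS/2$ with probability at least $c$. This gives the lower bound.

The assertions depend only on the point that $B$ or $b$ defines in complex projective space. A curve of degree $D$ has Fubini--Study area at most $\pi D$. By Lelong's inequality, it has area at least $c\delta^2$ in each small ball of radius $\delta$ centered on it; see \cite{GH}. So it has a $\delta$-net of size $CD\delta^{-2}$. Take $\delta$ to be a large negative power of $n$ and use a union bound.
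\end{proof}

\begin{lemma}[Derivatives from real oscillation]\label{lem:markov}
Let $\psi$ be analytic on $\{|\alpha_1|,|\alpha_2|\le\sqrt n/2\}$ with $|\psi|\le e^H$, where $H\ge1$. Suppose that $|\psi-\psi(0)|\le\omega$ on $[-R,R]^2$, where $1\le R\le\sqrt n/8$. On that square, the derivatives of order $1\le k\le5$ are at most $C(H^2/R)^k\omega+Ce^{-H}$.
\end{lemma}

\begin{proof}
The Taylor polynomial of degree $\lceil10H\rceil$ approximates $\psi$ and these derivatives within $Ce^{-5H}$ on the square. Apply A.~Markov's inequality for derivatives of polynomials in each variable.
\end{proof}

\section{Conclusion discussion}

Under (a)--(c), one radial model approximates the law of every spectral statistic, for all dimensions and all population eigenvalues. In this uniform sense, the fourth and sixth moments are the only features of the entry distribution that matter.

The restrictions enter at identifiable points. Independence of the principal components allows a replaced row to be discarded in Step 3, so a general mixing matrix $\Gamma$ is not covered. Symmetry removes the odd terms in Lemma \ref{lem:replace}, so skewed laws are not covered either. We have not tried to weaken the assumption that all moments are finite.

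\appendix

\section{Proof of Lemma \ref{lem:reduce}}

\subsection{Reduction to polynomial dimension}

Let $z_1,z_2,\dots$ be i.i.d.\ copies of either a row $y_1$ or its radial version $|y_1|\theta_1$. Let $\mathcal Z$ be the centered Gaussian symmetric matrix with the covariance of $z_1z_1^T$. This covariance is bounded below by a positive constant.

Call a random symmetric matrix \emph{$w$-smooth} if the third derivatives of its density have $L^1$ norm $O(n^Cw^{-3})$, with $C$ absolute. Then $w\mathcal Z$ is $w$-smooth. We claim that a sum of $k\ge6n$ terms $\sigma_iz_iz_i^T$ with $\sigma_i\ge\sigma$ is $\sigma\sqrt k$-smooth.

Consider a packet of $2n$ terms and put $W=\sum z_iz_i^T$. For symmetric $H$, the vector field $\dot z_i=HW^{-1}z_i/(2\sigma_i)$ changes the weighted sum at rate $H$. Integration by parts therefore represents differentiation in direction $H$ by a centered weight.

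This weight has $L^2$ norm $O(n^C\|H\|/\sigma)$, because $|z_i|$, the score of $z_i$ and $\|W^{-1}\|$ have polynomially bounded moments. The score is controlled by (b), and averaging over rotations does not increase its moments. For independent entries, $\tr W^{-1}$ is a sum of inverse squared distances to subspaces of codimension $n+1$. Their moments are bounded by \cite{RV}: a $q$-dimensional orthogonal projection of independent variables with densities at most $M$ has density at most $(CM)^q$. Radial rows are rescaled Gaussian rows, so the same conclusion holds for them.

Averaging the independent weights over packets gains a factor $C\sqrt{n/k}$. Using three groups of packets, one for each derivative, proves the claim.

Order the $\sigma_i$ decreasingly. Let $m$ be a large absolute power of $n$, and suppose $p>m$. Let $w=\max_{i\ge m}\sigma_i\sqrt i$, attained at $i_*$. In the presence of an independent $w$-smooth summand, replacing $\sigma_i(z_iz_i^T-I)$ by a copy of $\sigma_i\mathcal Z$ costs $O(n^C\sigma_i^3/w^3)$ in total variation. Over $i>m$ these costs sum to $O(n^Cm^{-1/2})=O(1/n)$.

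First replace the odd terms with $i>m$, using the even terms with $i\le i_*$ for smoothing. Then replace the even terms with $i>m$. If $i_*\le4m$, the odd terms with $i\le m$ provide the smoothing. Otherwise the Gaussian terms already introduced provide it.

Thus, up to a shift, the terms with $i>m$ can be replaced by $v\mathcal Z$, where $v^2=\sum_{i>m}\sigma_i^2$. The same two-stage argument replaces $v\mathcal Z$ by $m$ terms of weight $v/\sqrt m$, again up to a shift. The total shift is the same multiple of $I$ in both models. We may therefore assume $p\le2m$.

\subsection{Creating a Gaussian component}

Following \cite{ESYY}, fix a large integer $J$ and put $q=\sum_{k\le J}(-\rho/2)^k\varphi^{(2k)}/k!$. Differentiation in $\rho$ shows that $q*N(0,\rho)$ is within $O(\rho^{J+1})$ of $\varphi$ in $L^1$, and has the same moments up to order six.

By (a), (b) and Markov's inequality, every moment of the negative part of $q$ is negligible. Remove that part. Restore the moments of orders $0,2,4,6$ by adding an even polynomial of negligible size on $[-1,1]$, where $q\ge\varphi/2$. This defines the density of $\nu$, and $\nu'$ is defined likewise. The total cost is $O(np\rho^{J+1})=O(1/n)$ for large $J$. \qed

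\section{Proof of Lemma \ref{lem:vectors}}

The nonzero $t_c$ are almost surely distinct, since $A$ has a density.

\subsection{Entries of the resolvent}

Write the columns of $A$ as $D^{1/2}z_j$. Here $D\ge I$ is diagonal, and the $z_j$ are i.i.d.\ with independent standardized coordinates. For a set $T$ of columns, let $A_{T^c}$ omit them, and put
\[
R_T=\zeta(A_{T^c}A_{T^c}^T-\zeta^2)^{-1},\qquad B=D^{1/2}R_TD^{1/2},\qquad\beta=\zeta+\tr B.
\]
Schur's formula reads
\[
(G_{TT})^{-1}=-\beta I-\mathcal E,\qquad\mathcal E_{ab}=z_a^TBz_b-\delta_{ab}\tr B.
\]
Let $T$ consist of two given indices $j,l$ and $m=\lceil n^\epsilon\rceil$ further disjoint pairs. By Lemma \ref{lem:forms}, w.o.p., for all $\zeta$,
\begin{equation}\label{good}
\max_{a,b}|\mathcal E_{ab}|\le n^\epsilon\|B\|_\HS\le4n^\epsilon\max_{\text{pairs }(a,b)}|\mathcal E_{ab}|.
\end{equation}
By Markov's inequality, w.o.p.\ this holds for at least three quarters of the choices of pairs, for every $j\ne l$. For each $\zeta$, the bound $\|G\|_\HS^2\le S$ shows that at least half of the choices have $\max_{\text{pairs}}|G_{ab}|\le2\sqrt{mS}/n$. Some choice has both properties.

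Put $g=\tr G/n$ and $\Lambda=\max_{j,l}|G^\circ_{jl}|$. If $\Lambda\le n^{-3\epsilon}|g|$, a Neumann expansion gives
\begin{equation}\label{neumann}
G^\circ_{ab}=g^2\mathcal E_{ab}+g(1+\beta g)\delta_{ab}+O(m\Lambda^2/|g|),\qquad a,b\in T.
\end{equation}
Combining this with \eqref{good}, we obtain
\[
|G_{jl}|+|G_{jj}-G_{ll}|\le Cn^\epsilon\big(\sqrt{mS}/n+m\Lambda^2/|g|\big).
\]
Hence $\Lambda\le n^{2\epsilon}\sqrt S/n$. Since $|g|\ge\eta S/n$, this strictly improves the hypothesis whenever $\cN\ge n^{11\epsilon}$. The hypothesis holds as $\eta\to\infty$. By continuity in $\eta$, the bound holds throughout the region $\cN\ge n^{11\epsilon}$.

In that region, for any $T$ satisfying \eqref{good}, equation \eqref{neumann} also gives
\begin{equation}\label{betag}
|g|^2\|B\|_\HS\lesssim\sqrt S/n,\qquad|\beta+1/g|\le Cn^{3\epsilon}\cN^{-1/2}\,\Im(-1/g).
\end{equation}
If $N\ge2n$, interlacing gives $\Im\beta\ge\Im\tr R_T\ge(\cN-C|T|)/\eta\ge\eta S/2$. Since $\Im(-1/g)=\eta S/(n|g|^2)$, we get
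\begin{equation}\label{trace}
|\tr G|\le2\sqrt n\qquad\text{when }\cN\ge n^{11\epsilon}\text{ and }N\ge2n.
\end{equation}

Let $\Pi$ be the spectral projection of $K$ at an eigenvalue $t^2$. In the same region, $\Pi_{jj}\le2\eta\,\Im G_{jj}(t+i\eta)\le4\cN/n$. Decreasing $\eta$ as far as the region allows gives $\Pi_{jj}\lesssim\operatorname{rank}\Pi/n$. In particular $\|V\|_\HS\lesssim1$ when $N\ge2n$.

If $\cN(\zeta)<n^{11\epsilon}$, choose $\zeta_*$ vertically above $\zeta$ with $\cN(\zeta_*)=n^{11\epsilon}$. Then $S(\zeta_*)\le S(\zeta)$, and Cauchy--Schwarz gives
\[
\frac12\sum_{c,\pm}\Big|\frac1{\pm t_c-\zeta}-\frac1{\pm t_c-\zeta_*}\Big|\le\sqrt{\cN(\zeta_*)S(\zeta)}.
\]
Together with the bound on projections, this proves \eqref{que} and \eqref{wegner} for all $\zeta$.

\subsection{The smallest singular value}

We use an argument from \cite{SST}. Put $k=N-n$. For a fixed unit vector $v$, $(v^TK^{-1}v)^{-1}$ is the squared distance of $Av$ from $A(v^\perp)$. Because of the Gaussian summand, it stochastically dominates $\chi_k^2$. Testing $K^{-1}$ on an independent standard Gaussian vector gives, for $q=\lfloor k/4\rfloor$,
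\[
\E\,t_n^{-2q}\ \E\chi_1^{2q}\le\E\chi_n^{2q}\ \E\chi_k^{-2q}.
\]
So $\E\,t_n^{-2q}\le(CN/k^2)^q$, which proves \eqref{smin}.

\subsection{The bound on $V^\circ$}

Put $N_0=\sqrt n$. If fewer than $4N_0$ of the $t_c$ are at most $N^2$, then $\|V^\circ\|_\HS^2\lesssim N_0/n$. Assume the contrary.

Let $\Theta=\eta\,\Im G$, so that $0\le\Theta\le I$ and $\tr\Theta=\cN$. Let $\chi\in[0,1]$ be a Lipschitz function of $\cN/N_0$, equal to one on $[1/2,2]$ and supported in $[1/3,3]$. Let $\chi_1$ be the indicator of $\cN/N_0\in[1/4,4]$. Integrals below are with respect to $dE\,d\eta/\eta^2$ over the box $|E|\le N^3$, $1/4\le\eta\le N^3$. Since $\int_\R\cN\,dE=\pi n\eta$, we have $\int\chi_1\lesssim n/N_0$.

For $t_c\le N^2$, choose $\eta_c$ with $\cN(t_c+i\eta_c)=N_0$. By \eqref{trace} and our assumption, $1/2\le\eta_c\le2N^2$. Harnack's inequality near this point gives $\int\chi\,(v_c^T\Theta v_c)^2\ge c_0$ for an absolute $c_0>0$.

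Let $\circ$ denote the entrywise product. For a unit vector $b\perp\mathbf 1$, it follows that
\[
|V^{\circ T}b|^2\le C\int\chi\,\tr(\Theta\diag b)^2=C\int\chi\,b^T(\Theta\circ\Theta)b.
\]
Let $W$ be the off-diagonal part of $n\Theta/\sqrt{N_0}$. Let $J=I-\mathbf 1\mathbf 1^T/n$ and $\mathsf n=\|J(W\circ W)J\|/n$. Where $\chi_1=1$, we have $|W_{jl}|\lesssim1$ and $\Theta_{jj}\le CN_0/n$. Hence, in either case, w.o.p.,
\begin{equation}\label{Vbound}
\|V^\circ\|^2\lesssim\frac{N_0}n+\frac{N_0}n\int\chi\,\mathsf n.
\end{equation}

Fix $\zeta$ and a set $T\supset\{1,\dots,8\}$ as above. The real symmetric matrix $H=n\eta N_0^{-1/2}\,\Im(B/\beta^2)$ is independent of the columns in $T$. By \eqref{neumann} and \eqref{betag}, w.o.p.\ on $\{\chi_1=1\}$,
\[
\|H\|_\HS\lesssim1,\qquad W_{ab}=z_a^THz_b+\tilde O(N_0^{-1/2})\quad(a\ne b\in T).
\]
Let $\chi'$ be $\chi$ computed with the columns in $T$ set to zero, multiplied by the indicator of the above bound on $\|H\|_\HS$. By interlacing, $\chi-\chi'=\tilde O(N_0^{-1})\chi_1$ w.o.p.

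Write $\approx$ for equality up to $\tilde O(N_0^{-1/2})\,\E\chi_1$ and negligible terms. Read $a+1$ cyclically in $\{1,2,3,4\}$. By independence and exchangeability,
\[
\E\chi'\tr H^4=\E\chi'\prod_{a=1}^4z_a^THz_{a+1}\approx n^{-4}\,\E\chi\tr W^4\approx0.
\]
The last step uses $\tr W^4\le\|W\|^2\|W\|_\HS^2\lesssim n^4/N_0$. Similarly,
\begin{align*}
\E\chi\,\mathsf n^4\le n^{-4}\,\E\chi\tr\big(J(W\circ W)\big)^4
&\approx\E\chi\prod_{a=1}^4\big(W_{a,a+1}^2-W_{a+4,a+1}^2\big)\\
&\approx\E\chi'\prod_{a=1}^4\big((z_a^THz_{a+1})^2-|Hz_{a+1}|^2\big).
\end{align*}

Two factors of the last product contain $z_1$. Put $u=Hz_2$ and $\mathsf C=Hz_4z_4^TH-H^2$. The expectation of these two factors over $z_1$ is
\[
2u^T\mathsf Cu+\sum_i\kappa_iu_i^2\,\mathsf C_{ii},
\]
where the $\kappa_i$ are bounded fourth cumulants. Given $H$, this has $L^2$ norm at most $C\tr H^4$. The product of the other two factors has $L^2$ norm at most $C\|H\|_\HS^4$. Therefore $\E\chi\,\mathsf n^4\approx0$.

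By H\"older's inequality, $\E\int\chi\,\mathsf n\lesssim N_0^{-1/8}\,n/N_0$. Now \eqref{Vbound} gives $\E\|V^\circ\|^2\lesssim n^{-1/16}$. \qed

\end{document}
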